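\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\rme{\mathrm{e}}
\def\rmi{\mathrm{i}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\toP{\stackrel{\P}{\longrightarrow}}
\def\toD{\stackrel{\mathcal D}{\longrightarrow}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}\newtheorem{rem}{Remark}

\begin{document}

\title{Extremes of the Parzen periodogram with missing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the periodogram built from Parzen's autocovariance estimator for a
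time series with missing observations, and we show that it is a logarithmically
correlated field. Divided by $\sqrt{\log N}$, its ordinates are asymptotically
centered Gaussian. Its maximum and its minimum are equivalent to
$\pm x_0\log N$ times the maximum of an explicit spectrum, where
$x_0=\min_{0<u<\pi/2}(\pi^2+u^2)/(\pi\sin u)=3.814\ldots$, although the Gaussian
limit suggests the constant $2$. We also count the high ordinates and establish
a freezing transition. The results cover causal and non causal weakly dependent
series with a moment of order larger than two.
\end{abstract}

\section{Introduction}

The periodogram is used in two ways. One integrates it against a smooth
function in order to estimate a parameter, or one inspects its peaks in order to
detect a periodic component. The second use requires knowing how high the peaks
produced by noise alone can be.

For the ordinary periodogram of a complete sample $X_1,\dots,X_N$ this is well
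understood. After division by the spectrum, the ordinates at the Fourier
frequencies behave like independent exponential variables, and the largest one
is equivalent to $\log N$. We refer to \citet{ACH} for this law of the
logarithm, to \citet{DM} for the Gumbel limit for non Gaussian linear processes,
and to \citet{LL} for nonlinear processes.

When some values are missing, \citet{Par} writes the data as $Y_i=C_iX_i$ and
divides each sum of lagged products by the number of pairs actually observed.
The limit theory at fixed lags is due to \citet{DR} for linear processes.
\citet{BDM} extend it to weakly dependent processes. They also introduce the
Fourier series $\tilde I_N$ of Parzen's estimates, taken over all lags, and they
study its integrals against functions of a Sobolev space.

We ask what the function $\tilde I_N$ itself looks like, and how high its peaks
are. For a complete sample, $\tilde I_N$ is the correlogram based on the
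so-called unbiased autocovariances. It is classical that these are erratic at
large lags and that the resulting spectral estimate may be negative
\citep[Chapter 2]{SM}. However, we know of no limit theorem for its extremes,
even for fully observed Gaussian white noise.

The estimate at lag $N-k$ has a variance of order $1/k$. Smooth test functions
hardly see these lags, but they dominate at a single frequency and make
$\tilde I_N$ logarithmically correlated, with fluctuations of order
$\sqrt{\log N}$. Extremes of Gaussian fields of this kind are known very
precisely \citep{DRZ}, and the Gaussian prediction is also correct for the
characteristic polynomial of a random unitary matrix \citep{ABB}. For standard
white noise it would give $\max\tilde I_N\sim2\log N$. We prove that in fact
\[
\frac{\max_\lambda\tilde I_N(\lambda)}{\log N}\toP x_0,\qquad
\frac{\min_\lambda\tilde I_N(\lambda)}{\log N}\toP-x_0,\qquad
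x_0=\min_{0<u<\pi/2}\frac{\pi^2+u^2}{\pi\sin u}=3.814\ldots
\]
In general, the laws of the series and of the missing values enter only through
a scale factor.

The reason is that $\tilde I_N$ couples the beginning of the sample with its end
through the Hilbert matrix $(1/(i+j-1))$. Deviations of order $\log N$ depend on
the whole spectrum of this matrix, which was described by \citet{Wid}; the
related determinants are computed by \citet{FG}. The closest probabilistic
result that we know is that of \citet{CZ} on random permutation matrices. There
too a central limit theorem holds and predicts a wrong maximum, in their case
because of Poisson tails.

Section \ref{sec:not} sets out the model and the dependence condition, and
Section \ref{sec:lim} contains the limit theorems. Section \ref{sec:red} reduces
them to a statement on Gaussian quadratic forms. All proofs are gathered in
Section \ref{sec:proofs}, and we close with examples.

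\section{Notations and assumptions}\label{sec:not}

We observe $C_i$ and $Y_i=C_iX_i$ for $1\le i\le N$. Here $(X_i)_{i\in\Z}$ and
$(C_i)_{i\in\Z}$ are independent strictly stationary processes, $X$ is centered
with autocovariance $\gamma_X$, and $0\le C_i\le1$. Put $\mu=\E C_0$ and
$\nu(\ell)=\E C_0C_\ell$. With $\bar Y_N$ the sample mean, Parzen's estimator is
\[
\tilde\gamma_{X,N}(\pm\ell)=
\frac{\sum_{i=1}^{N-\ell}(Y_i-\bar Y_N)(Y_{i+\ell}-\bar Y_N)}
{\sum_{i=1}^{N-\ell}C_iC_{i+\ell}},\qquad 0\le\ell<N .
\]
A ratio with a zero denominator is always set to $0$. The Parzen periodogram and
its trimmed versions are
\[
\tilde I_N(\lambda)=\sum_{|\ell|<N}\tilde\gamma_{X,N}(\ell)\rme^{-\rmi\ell\lambda},
\qquad
\tilde I^\alpha_N(\lambda)=\sum_{|\ell|<N-N^\alpha}
\tilde\gamma_{X,N}(\ell)\rme^{-\rmi\ell\lambda}\quad(0<\alpha<1),
\]
and we write $\tilde I_N^0=\tilde I_N$. Let $V_i=Y_i/\mu$. The autocovariance and
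the spectrum of $V$ are
\[
\gamma(\ell)=\mu^{-2}\nu(\ell)\gamma_X(\ell),\qquad
h(\lambda)=\sum_{\ell\in\Z}\gamma(\ell)\rme^{-\rmi\ell\lambda}.
\]
For a complete sample, $h$ is $2\pi$ times the spectral density of $X$. The
letters $K$ and $c$ denote positive constants which do not depend on $N$ and may
change from line to line.

\subsection{Weak dependence}

We work in the frame of \citet{DL}. Lipschitz constants refer to the $\ell^1$
norm.

\begin{Def}
A real sequence $(Z_i)$ is \emph{rapidly weakly dependent} if there is a
nonincreasing function $\epsilon$, with $\epsilon(r)=O(r^{-a})$ for every $a>0$,
such that
\begin{equation}\label{eq:wd}
\big|\Cov\big(f(Z_{s_1},\dots,Z_{s_u}),g(Z_{t_1},\dots,Z_{t_v})\big)\big|
\le(1+u\Lip f)(1+v\Lip g)\,\epsilon(r)
\end{equation}
whenever $\|f\|_\infty,\|g\|_\infty\le1$, $r\ge1$ and
$\max_a s_a+r\le\min_b t_b$.
\end{Def}

This includes $\theta$-, $\kappa$- and $\lambda$-dependent sequences and strongly
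mixing sequences, provided that the coefficients decrease faster than any power;
see \citet{book}. Our standing assumption is the following.

\medskip\noindent
\textbf{(A)} \emph{$X$ and $C$ are rapidly weakly dependent, $\mu>0$, and
$\E|X_0|^m<\infty$ for some $m\in(2,3]$.}
\medskip

We record three consequences. First, $V$ is rapidly weakly dependent. Indeed,
for functions $f,g$ of $Y$,
\[
\Cov(f,g)=\E\Cov(f,g\mid C)+\Cov\big(\E(f\mid C),\E(g\mid C)\big),
\]
and $\E(f\mid C)$ is a function of $C$ with Lipschitz constant at most
$\E|X_0|\Lip f$. Second, $\nu(\ell)-\mu^2$ and $\gamma(\ell)$ decrease faster than
any power. For $\gamma$, truncate at the level $\ell^a$ to get
$|\gamma(\ell)|\le K\ell^{2a}\epsilon(\ell)+K\ell^{-a(m-2)/2}$.

Third, let $G$ be the centered Gaussian process with autocovariance $\gamma$.
For a Gaussian sequence the left side of \eqref{eq:wd} is at most
$\Lip f\Lip g\sum_{a,b}|\Cov(Z_{s_a},Z_{t_b})|$ \citep{DL}. Hence $G$ is rapidly
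weakly dependent, as is every Gaussian sequence with
$|\Cov(Z_i,Z_j)|\le|\gamma(i-j)|$.

\section{Limit theorems}\label{sec:lim}

We begin with the correlation structure.

\begin{theo}\label{th:clt}
Assume (A). For $1\le a\le p$ let $\lambda_{N,a}\to\lambda_a\in(0,\pi)$. Put
$\Delta_{ab}=|\lambda_{N,a}-\lambda_{N,b}|$ and suppose that
\[
-\cos(N\Delta_{ab})\,\frac{\log\max(\Delta_{ab},1/N)}{\log N}\longrightarrow r_{ab}.
\]
Then
\[
\Big(\frac{\tilde I_N(\lambda_{N,a})}{\sqrt{2\log N}}\Big)_{1\le a\le p}\toD
\mathcal N_p\Big(0,\big(h(\lambda_a)h(\lambda_b)\,r_{ab}\big)_{a,b}\Big).
\]
\end{theo}

\begin{rem}
Suppose that $h>0$. At Fourier frequencies the cosine equals $1$, so two
ordinates at distance $N^{-\sigma}$, $0\le\sigma\le1$, have correlation $\sigma$
in the limit. Also, $\P(\tilde I_N(\lambda)<0)\to1/2$ for each
$\lambda\in(0,\pi)$.
\end{rem}

The extremes are governed by the function
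\[
\psi(t)=\pi^{-2}\arcsin^2(\pi t),\qquad |t|<1/\pi .
\]
It is even and strictly convex, and $\psi'(t)\to\infty$ as $t\uparrow1/\pi$. For
$0\le\alpha<1$ let $t_\alpha\in(0,1/\pi)$ be the unique solution of
$(1-\alpha)(t\psi'(t)-\psi(t))=1$. It increases with $\alpha$, and it achieves
the first minimum in
\[
x_\alpha=\min_{0<t<1/\pi}\frac{1+(1-\alpha)\psi(t)}{t}
=\min_{0<u<\pi/2}\frac{\pi^2+(1-\alpha)u^2}{\pi\sin u}.
\]
Note that $x_\alpha=(1-\alpha)\psi'(t_\alpha)$. Numerically, $t_0\approx0.310$
and $x_0\approx3.814$.

From now on $J\subset[0,\pi]$ is a closed interval of positive length with
$h_J=\max_Jh>0$. We fix an integer $q\ge1$ and put
$J_N=J\cap\frac{2\pi}{qN}\Z$. For $q=1$ these are the Fourier frequencies in $J$.

\begin{theo}\label{th:max}
Assume (A) and let $0\le\alpha<1$. Then
\[
\frac1{\log N}\max_{\lambda\in J}\tilde I^\alpha_N(\lambda)\toP x_\alpha h_J,
\qquad
\frac1{\log N}\min_{\lambda\in J}\tilde I^\alpha_N(\lambda)\toP-x_\alpha h_J .
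\]
The same limits hold with $J_N$ in place of $J$.
\end{theo}

\begin{rem}
If $h>0$, a test for hidden periodicities which compares $\max\tilde I_N/h$ with
the classical critical value $\log N+O(1)$ has a level tending to one. Dropping
the last $N^\alpha$ lags does not repair this, because $x_\alpha>\pi$ for every
$\alpha<1$.
\end{rem}

Theorem \ref{th:max} is proved together with the next result. The linear branch
in it is the freezing phenomenon of logarithmically correlated fields; see
\citet{FB} and \citet{ABB}.

\begin{theo}\label{th:free}
Assume (A) and let $0\le\alpha<1$. For $\beta\in\R$ and $t=|\beta|h_J$,
\[
\frac1{\log N}\log\sum_{\lambda\in J_N}\exp\big(\beta\tilde I_N^\alpha(\lambda)\big)
\toP
\begin{cases}1+(1-\alpha)\psi(t)&\text{if }t<t_\alpha,\\
x_\alpha t&\text{if }t\ge t_\alpha.\end{cases}
\]
\end{theo}

\begin{cor}\label{cor:high}
Assume (A) and put $\psi^*(x)=\sup_{0<t<1/\pi}(tx-\psi(t))$. For $0<x<x_0$ and
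either sign,
\[
\#\{\lambda\in J_N:\ \pm\tilde I_N(\lambda)>x\,h_J\log N\}=N^{1-\psi^*(x)+o_\P(1)} .
\]
\end{cor}

\begin{rem}
Assumption (A) asks for fewer moments than the central limit theorem of
\citet{BDM}, where $m>4$, but for a faster decay of the dependence. We treat
neither fixed polynomial rates nor the second order term of the maximum.
\end{rem}

\section{Reduction to Gaussian quadratic forms}\label{sec:red}

Assumption (A) is in force from now on. For $0\le\alpha\le\sigma\le1$ define
$N\times N$ matrices by
\[
M^{\alpha,\sigma}_{ij}=\frac{\1\{N^\alpha<N-|i-j|\le N^\sigma\}}{N-|i-j|},\qquad
M^{\alpha,\sigma}_\lambda=\big(M^{\alpha,\sigma}_{ij}\rme^{\rmi(i-j)\lambda}\big)_{i,j}.
\]
For $z\in\R^N$ put
$Q^{\alpha,\sigma}_\lambda(z)=z^TM_\lambda^{\alpha,\sigma}z
=z^T(\re M_\lambda^{\alpha,\sigma})z$. A process is identified with the vector of
its coordinates $1,\dots,N$. We say that a matrix $A$ is \emph{dominated} by $M$
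if $|A_{ij}|\le M_{ij}$ for all $i,j$.

\subsection{Division}

The random denominators and the empirical centering have a bounded effect,
uniformly in the frequency.

\begin{prop}\label{pr:div}
For $0\le\alpha<1$,
$\ \sup_\lambda|\tilde I^\alpha_N(\lambda)-Q_\lambda^{\alpha,1}(V)|=O_\P(1)$.
\end{prop}

\subsection{Comparison with the Gaussian case}

\begin{prop}\label{pr:lind}
Let $R\ge1$, $n=N^\alpha\ge2$ and $n\le N^\sigma\le n^R$. Let $A_1,\dots,A_L$,
with $L\le n^R$, be real symmetric matrices dominated by $M^{\alpha,\sigma}$. Let
$g:\R^L\to[-1,1]$ be of class $C^3$, with
$\sum_{l_1,\dots,l_k}|\partial_{l_1}\cdots\partial_{l_k}g|\le R$ everywhere for
$k=1,2,3$. Then
\[
\big|\E g\big((V^TA_lV)_l\big)-\E g\big((G^TA_lG)_l\big)\big|\le Kn^{-c},
\]
where $K$ and $c$ depend only on $R$ and on the laws of $X$ and $C$.
\end{prop}

The function $\log\sum_l\rme^{\beta x_l}$ satisfies these derivative bounds with
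a constant depending only on $\beta$. Compose it with a smooth step function. For
fixed $\beta$ and uniformly in $y\in\R$ we obtain
\begin{equation}\label{eq:comp}
\P\Big(\log\sum_l\rme^{\beta V^TA_lV}>y+1\Big)\le
\P\Big(\log\sum_l\rme^{\beta G^TA_lG}>y\Big)+Kn^{-c},
\end{equation}
and the same inequality with $V$ and $G$ exchanged.

The last lags involve few observations and cannot be compared all at once. They
are controlled as follows.

\begin{prop}\label{pr:low}
There is a constant $K$ such that, for all $\tau\in(0,1]$ and $x>0$,
\begin{align}
&\lim_{N\to\infty}\P\Big(\sup_\lambda|Q_\lambda^{0,\tau}(V)|>K\tau\log N\Big)=0,
\label{eq:low1}\\
&\limsup_{N\to\infty}\ \sup_\lambda\P\Big(|Q_\lambda^{0,\tau}(V)|>x\sqrt{\log N}\Big)
\le K\tau/x^2 .\label{eq:low2}
\end{align}
\end{prop}

\subsection{Gaussian case}

\begin{prop}\label{pr:gauss}
Let $0<\alpha<1$ and $0<t=|\beta|h_J<t_\alpha$. Then
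\[
\frac1{\log N}\log\sum_{\lambda\in J_N}\exp\big(\beta Q_\lambda^{\alpha,1}(G)\big)
\toP1+(1-\alpha)\psi(t).
\]
\end{prop}

\section{Technical results and proofs}\label{sec:proofs}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the
Hilbert--Schmidt norm. Let $d_i=\min(i,N+1-i)$, so that $N-|i-j|\ge d_i$. When
$M=M^{\alpha,\sigma}$ is given we put $n=N^\alpha$, $n'=N^\sigma$ and
$\rho_i=\max(n,d_i)$. Then
\begin{equation}\label{eq:entries}
M_{ij}\le\frac{\1\{d_i\le n',\,d_j\le n'\}}{\max(\rho_i,\rho_j)},\qquad
\sum_i\rho_i^{-2}\le\frac Kn,\qquad \|M\|_2^2\le2+2\log n' .
\end{equation}
Moreover, the $j$th column of $M$, extended by zero to $\Z$, has total variation
at most $4/\rho_j$.

We have $Q^{\alpha,\sigma}_\lambda(z)=\re\big(\rme^{-\rmi N\lambda}F_\lambda(z)\big)$,
where
\begin{equation}\label{eq:F}
F_\lambda(z)=\sum_{i,j}M_{ij}\,\rme^{\rmi(N-|i-j|)\lambda}z_iz_j
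\end{equation}
is a trigonometric polynomial of degree at most $n'$. Its real and imaginary
parts are quadratic forms whose matrices are symmetric and dominated by $M$.
Recall Bernstein's inequality: $\|P'\|_\infty\le d\|P\|_\infty$ for a
trigonometric polynomial $P$ of degree at most $d$. It implies that
$\|P\|_\infty$ is at most twice the maximum of $|P|$ over $8d$ equally spaced
points.

\subsection{The matrices $M^{\alpha,\sigma}$}

Let $H_k=(1/(i+j-1))_{i,j\le k}$ and let $\mathrm B$ be the Beta function. We use
the following result of \citet{Wid}, in the form given by
\citet[equation (5.1)]{FG}: for each fixed $p\geq1$,
\begin{equation}\label{eq:widom}
\tr H_k^p=\tfrac12\pi^{p-2}\,\mathrm B(p/2,1/2)\log k+o(\log k).
\end{equation}
Put $b_p=\pi^{p-2}\mathrm B(p/2,1/2)$ for even $p$, and $b_p=0$ for odd $p$. The
Taylor series of $\arcsin^2$ gives \citep[Proposition 2.3]{FG}
\begin{equation}\label{eq:series}
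\sum_{p\ge2}b_pt^p/p=\psi(t),\qquad|t|<1/\pi .
\end{equation}
We also need a remark on traces, which follows by telescoping. If
$\|A\|+\|B\|=O(1)$, $\|A\|_2=O(\sqrt{\log N})$ and $\|A-B\|_2=O(1)$, then
\begin{equation}\label{eq:pert}
\tr A^p-\tr B^p=O(\sqrt{\log N})\quad\text{for each fixed }p\ge2 .
\end{equation}
Let $\Sigma=(\gamma(i-j))_{i,j\le N}$, so that $\|\Sigma\|\le\|h\|_\infty$.

\begin{lem}\label{le:mat}
The following hold uniformly in $0\le\alpha\le\sigma\le1$ and in the frequencies.
\begin{enumerate}
\item[(i)] Every matrix dominated by $M^{0,1}$ has operator norm at most $\pi$.
\item[(ii)] For fixed $p\ge2$, uniformly for bounded real $s$ and $t$,
\[
\tr\big(sM^{\alpha,\sigma}+tM^{\sigma,1}\big)^p
=b_p\big[(\sigma-\alpha)s^p+(1-\sigma)t^p\big]\log N+o(\log N).
\]
\item[(iii)] $\|\Sigma M^{\alpha,\sigma}_\lambda-h(\lambda)M^{\alpha,\sigma}_\lambda\|_2
\le KN^{-\alpha/2}$.
\item[(iv)] Let $M=M^{\alpha,\sigma}$, let $\bar M=M^{\bar\alpha,\bar\sigma}$ be any
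matrix of the same family, and let $\Delta=\dist(\lambda-\lambda',2\pi\Z)>0$. Then
\[
\|\bar M_{\lambda'}M_\lambda\|_2^2+|\tr\bar M_{\lambda'}M_\lambda|
\le K/(N^\alpha\Delta).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $u\mapsto1/(N-|u|)$ is convex on $(-N,N)$, so
\[
\frac1{N-|i-j|}\le\int_{i-1}^i\int_{j-1}^j\frac{dx\,dy}{N-|x-y|}.
\]
After rescaling, it suffices to show that the kernel $1/(1-|x-y|)$ has norm at
most $\pi$ on $L^2(0,1)$. We apply Schur's test with $w(x)=(x(1-x))^{-1/2}$. The
substitution $y=1/(1+v^2)$ gives
\[
\int_x^1\frac{w(y)\,dy}{1+x-y}
=\int_0^{\sqrt{(1-x)/x}}\frac{2\,dv}{x+(1+x)v^2}
=\frac{2\arccos x}{\sqrt{x(1+x)}}\le\pi(1-x)w(x),
\]
because $\arccos x\le\frac\pi2\sqrt{1-x^2}$ on $[0,1]$. By symmetry the integral
over $(0,x)$ is at most $\pi xw(x)$. The sum is at most $\pi w(x)$, as required.

(ii) Put $k_1=\lfloor\min(n,N/2)\rfloor$ and $k_2=\lfloor\min(n',N/2)\rfloor$. Let
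$\hat M^{\alpha,\sigma}$ have the entries $1/(N-|i-j|)=1/(d_i+d_j-1)$ when $i,j$
lie in opposite halves of $\{1,\dots,N\}$ and $d_i,d_j\in(k_1,k_2]$, and zero
entries elsewhere. Write $k=N-|i-j|$. The matrices $M^{\alpha,\sigma}$ and
$\hat M^{\alpha,\sigma}$ can differ only where $k\ge N/2$, or $n'<k\le2n'$, or
$\min(d_i,d_j)\le n<k$. On each of these sets of entries the sum of $k^{-2}$ is
bounded. Hence $\|M^{\alpha,\sigma}-\hat M^{\alpha,\sigma}\|_2=O(1)$.

Up to a permutation and to zero rows and columns,
$\hat M^{\alpha,\sigma}=\left(\begin{smallmatrix}0&H\\H&0\end{smallmatrix}\right)$
with $H=(1/(i+j-1))_{k_1<i,j\le k_2}$. Its $p$th power has trace $0$ for odd $p$
and $2\tr H^p$ for even $p$. Since $\|H_{k_2}-H_{k_1}\oplus H\|_2=O(1)$, relations
\eqref{eq:widom} and \eqref{eq:pert} give
$\tr(\hat M^{\alpha,\sigma})^p=b_p(\sigma-\alpha)\log N+o(\log N)$. Finally,
$\hat M^{\alpha,\sigma}$ and $\hat M^{\sigma,1}$ act on disjoint sets of
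coordinates. One more use of \eqref{eq:pert} proves (ii).

(iii) The $(i,j)$ entry of the difference is
\[
\rme^{\rmi(i-j)\lambda}\sum_{\ell\in\Z}\gamma(\ell)\rme^{-\rmi\ell\lambda}
(M_{i-\ell,j}-M_{ij}).
\]
By the total variation bound, the $j$th column has norm at most
$4\rho_j^{-1}\sum_\ell|\ell\gamma(\ell)|$. Now use \eqref{eq:entries}.

(iv) We use Abel summation, as \citet{FG} do for fixed frequencies. The trace is
the sum of $\rme^{\rmi\ell(\lambda'-\lambda)}/(N-|\ell|)$ over at most two
intervals of lags, on which $N-|\ell|>n$. It is therefore $O(1/(n\Delta))$. Next,
$l\mapsto\bar M_{il}M_{lj}$ has total variation at most $K/(\bar\rho_i\rho_j)$.
Thus $|(\bar M_{\lambda'}M_\lambda)_{ij}|\le K/(\Delta\bar\rho_i\rho_j)$, and
\[
\|\bar M_{\lambda'}M_\lambda\|_2^2\le K/(\Delta^2N^{\bar\alpha}n).
\]
This suffices if $N^{\bar\alpha}\ge1/\Delta$. Otherwise, split $\bar M$ according
to whether $N-|i-j|$ exceeds $1/\Delta$. The part where it does has just been
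treated. The other part has norm at most $\pi$ and at most $2/\Delta$ nonzero
columns, while each row of $M$ has squared norm at most $K/n$.
\end{proof}

\subsection{Laplace transforms}

For a real symmetric matrix $A$ with $\|2\Sigma A\|<1$,
\begin{equation}\label{eq:det}
\log\E\rme^{G^TAG}=-\frac12\log\det(I-2\Sigma A)
=\frac12\sum_{p\ge1}\frac{\tr(2\Sigma A)^p}p .
\end{equation}
Suppose that $A$ is dominated by $M^{\alpha,\sigma}$. Then
$|\tr\Sigma A|\le\sum_\ell|\gamma(\ell)|$. With $s_0=(1+4\pi\|h\|_\infty)^{-1}$,
Lemma \ref{le:mat}(i) and \eqref{eq:entries} give
\begin{equation}\label{eq:crude}
\E(G^TAG)^2\le K(1+\log n'),\qquad
\E\rme^{sG^TAG}\le K\rme^{Ks^2\log n'}\quad(|s|\le s_0).
\end{equation}
Let $n'\ge2$, and let $A_1,\dots,A_L$ be the matrices of $\pm\re F_\lambda$ and
$\pm\im F_\lambda$ at $8\lfloor n'\rfloor$ equally spaced points. Then
\begin{equation}\label{eq:sup}
\sup_\lambda|F_\lambda(z)|\le\frac4{s_0}\log\sum_l\rme^{s_0z^TA_lz},\qquad
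\P\Big(\log\sum_l\rme^{s_0G^TA_lG}>K\log n'\Big)\le\frac1{n'},
\end{equation}
where the second bound follows from \eqref{eq:crude} and Markov's inequality. The
next lemma gives the exact exponents.

\begin{lem}\label{le:lap}
Fix $0<\alpha\le\sigma\le1$, $\eta>0$, $\bar t<1/\pi$ and $\beta,\beta'\in\R$.
Consider the frequencies $\lambda\in[N^{\eta-\alpha},\pi-N^{\eta-\alpha}]$ for which
$\max(|\beta|,|\beta'|)h(\lambda)\le\bar t$, and put
\[
\xi_\lambda=\beta'Q_\lambda^{\alpha,\sigma}(G)+\beta Q_\lambda^{\sigma,1}(G),\qquad
e_\lambda=(\sigma-\alpha)\psi(\beta'h(\lambda))+(1-\sigma)\psi(\beta h(\lambda)).
\]
Uniformly over these frequencies, $\E\exp\xi_\lambda=N^{e_\lambda+o(1)}$. Uniformly
over pairs of them with $|\lambda-\lambda'|\ge N^{\eta-\sigma}$,
\[
\E\exp\big(\xi_\lambda+\beta Q_{\lambda'}^{\sigma,1}(G)\big)
=N^{e_\lambda+(1-\sigma)\psi(\beta h(\lambda'))+o(1)} .
\]
\end{lem}

\begin{proof}
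We prove the second statement; for the first, omit $B_3$ and $B_4$ below. Let $A$
be the real symmetric matrix of the form in the exponent. Put
\[
B_{1},B_2=h(\lambda)\big(\beta'M^{\alpha,\sigma}_{\pm\lambda}
+\beta M^{\sigma,1}_{\pm\lambda}\big),\qquad
B_3,B_4=\beta h(\lambda')M^{\sigma,1}_{\pm\lambda'},\qquad B=\sum_aB_a .
\]
These matrices are Hermitian. Since $2\re M_\lambda=M_\lambda+M_{-\lambda}$ and $h$
is even, Lemma \ref{le:mat} gives
\[
\|2\Sigma A-B\|_2\to0,\qquad\|B_a\|\le\pi\bar t,\qquad
\|B_aB_b\|_2+|\tr B_aB_b|\to0\quad(a\ne b).
\]
For the last point, note that $2\lambda$, $2\lambda'$ and $\lambda+\lambda'$ are at
distance at least $N^{\eta-\alpha}$ from $2\pi\Z$. The difference
$\lambda-\lambda'$ occurs only in products containing $B_3$ or $B_4$, to which (iv)
applies with $\sigma$ in place of $\alpha$.

For each fixed $p$ we get $\|B\|^p=\|B^p\|\le4(\pi\bar t)^p+o(1)$. Hence there is
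$\vartheta<1$ such that $\|2\Sigma A\|\le\vartheta$ for large $N$. So
\eqref{eq:det} applies, its first term is $O(1)$, and
\[
|\tr(2\Sigma A)^p|\le\vartheta^{p-2}\|2\Sigma A\|_2^2\le K\vartheta^{p-2}\log N
\qquad(p\ge2).
\]
We may therefore divide by $\log N$ and pass to the limit term by term. For fixed
$p\ge3$, a product of $p$ factors $B_a$ whose indices are not all equal has trace
$o(\sqrt{\log N})$, by the Cauchy--Schwarz inequality for $\|\cdot\|_2$. For $p=2$
such a trace tends to zero. Thus, by \eqref{eq:pert},
$\tr(2\Sigma A)^p=\sum_a\tr B_a^p+o(\log N)$. Each $B_a$ is conjugate, by a diagonal
unitary matrix, to a matrix covered by Lemma \ref{le:mat}(ii). We conclude with
\eqref{eq:series}.
\end{proof}

\subsection{Proof of Proposition \ref{pr:gauss}}

Since $\psi$ is even, the proof is the same for $Q$ and $-Q$, and we take
$\beta>0$. We omit the argument $G$. Let $\mathcal Z$ be the sum in the statement
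and let $\phi=1+(1-\alpha)\psi(t)$. Below, $\eta>0$ is small and the constants in
the expressions $K\sqrt\eta$ do not depend on $\eta$.

\medskip\noindent\emph{Upper bound.}
Some care is needed near $0$ and $\pi$. Let $a$ run through $0,\eta,2\eta,\dots$ up
to the first value with $a+2\eta\ge1$. Let $I_a$ be the set of $\lambda\in[0,\pi]$
whose distance to $\{0,\pi\}$ lies in $[N^{-a-\eta},2N^{-a}]$, or in $[0,2N^{-a}]$
for the last value of $a$. These sets cover $[0,\pi]$. On $I_a$ write
\[
Q^{\alpha,1}_\lambda=Q^{\alpha,\sigma}_\lambda+Q_\lambda^{\sigma,1},\qquad
\sigma=\min\{1,\max(\alpha,a+2\eta)\}.
\]
The second term vanishes for the last value of $a$. For the other values, Lemma
\ref{le:lap}, with $\sigma$ in place of $\alpha$, gives
$\E\exp(\beta Q^{\sigma,1}_\lambda)\le N^{(1-\alpha)\psi(t)+o(1)}$ on $I_a\cap J$.

The first term either vanishes or is bounded by $|F_\lambda|$, where the polynomial
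\eqref{eq:F} has degree at most $N^{a+2\eta}$. Take an $N^{-a-3\eta}$-net of $I_a$
with $O(N^{3\eta})$ points. By \eqref{eq:crude} with $s=\sqrt\eta$, we have
$|F_\lambda|\le K\sqrt\eta\log N$ on the net with probability tending to one. By
\eqref{eq:sup} and Bernstein's inequality, passing from the net to $I_a$ costs
$O_\P(N^{-\eta}\log N)$. Markov's inequality now gives
$\P(\mathcal Z\le N^{\phi+K\sqrt\eta})\to1$.

\medskip\noindent\emph{A second moment bound.}
We use a barrier, as in \citet{Bra}, imposed at finitely many scales in the spirit
of \citet{Kis}. Take $\eta=(1-\alpha)/R<\alpha$ with $R$ an integer, and put
$\sigma_j=\alpha+j\eta$ for $0\le j\le R$. Choose subintervals of $J$ of length
$1/\log N$, at distance at least $1/\log N$ from $\{0,\pi\}$, which converge to a
point where $h=h_J$. Let $J'_N$ be the part of $J_N$ in this subinterval. Then
$\#J'_N=N^{1+o(1)}$ and $\beta h\to t$ uniformly on $J_N'$. Define
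\[
\mathcal E_{\lambda,j}=\Big\{\beta Q_\lambda^{\alpha,\sigma_j}\le
\big[(\sigma_j-\alpha)t\psi'(t)+\eta\big]\log N\Big\},\qquad
\mathcal Z'=\sum_{\lambda\in J_N'}\rme^{\beta Q_\lambda^{\alpha,1}}
\prod_{j=0}^R\1_{\mathcal E_{\lambda,j}}\le\mathcal Z .
\]
For small $s>0$, Lemma \ref{le:lap} with $\beta'=(1+s)\beta$ gives
\begin{align*}
\E\big[\rme^{\beta Q_\lambda^{\alpha,1}}\1_{\mathcal E_{\lambda,j}^c}\big]
&\le N^{-s[(\sigma_j-\alpha)t\psi'(t)+\eta]}\,
\E\rme^{(1+s)\beta Q_\lambda^{\alpha,\sigma_j}+\beta Q_\lambda^{\sigma_j,1}}\\
&=N^{(1-\alpha)\psi(t)-s\eta+O(s^2)+o(1)} .
\end{align*}
For $s$ small enough this is negligible with respect to
$\E\rme^{\beta Q_\lambda^{\alpha,1}}$. Hence $\E\mathcal Z'=N^{\phi+o(1)}$.

To a pair $\lambda,\lambda'\in J_N'$ we attach the smallest $j<R$ such that
$|\lambda-\lambda'|\ge N^{\eta-\sigma_j}$, and $j=R$ if there is none. There are
$O(N^2)$ pairs with $j=0$, and $O(N^{2+2\eta-\sigma_j})$ pairs with a given
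$j\ge1$. Since $(\sigma_j-\alpha)/(1-\alpha)\le\sigma_j$, in both cases their number
is
\[
O\big(N^{2+2\eta-(\sigma_j-\alpha)/(1-\alpha)}\big).
\]
Using only the event $\mathcal E_{\lambda',j}$, and then Lemma \ref{le:lap}, we
bound the contribution of such a pair to $\E\mathcal Z'^2$ by
\[
N^{(\sigma_j-\alpha)t\psi'(t)+\eta}\,
\E\rme^{\beta Q_\lambda^{\alpha,1}+\beta Q_{\lambda'}^{\sigma_j,1}}
=N^{2(1-\alpha)\psi(t)+(\sigma_j-\alpha)(t\psi'(t)-\psi(t))+\eta+o(1)} .
\]
For $j=R$ no separation is needed, because $Q^{1,1}=0$. As $t<t_\alpha$, we have
$t\psi'(t)-\psi(t)<1/(1-\alpha)$. Therefore
$\E\mathcal Z'^2\le N^{2\phi+3\eta+o(1)}$, and the Paley--Zygmund inequality gives,
for large $N$,
\begin{equation}\label{eq:pz}
\P(\mathcal Z\ge N^{\phi-\eta})\ge N^{-4\eta}.
\end{equation}

\medskip\noindent\emph{Lower bound.}
We improve \eqref{eq:pz} by concentration, a device used by \citet{Fri} for random
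graphs. Write $G=\Sigma^{1/2}W$ with $W$ standard Gaussian in $\R^N$, and
$Q_\lambda^{\alpha,1}=W^TB_\lambda W$ with $B_\lambda$ real symmetric. By Lemma
\ref{le:mat}(i) and \eqref{eq:entries},
\[
\|B_\lambda\|\le K,\qquad\|\partial_\lambda B_\lambda\|\le KN,\qquad
\|B_\lambda\|_2\le K\sqrt{\log N}.
\]
The Euclidean norm $|B_\lambda W|$ is a $K$-Lipschitz function of $W$ with mean at
most $\|B_\lambda\|_2$. Gaussian concentration and a union bound show that
$\max_{J_N}|B_\lambda W|\le K\sqrt{\log N}$ with probability tending to one.

For every closed set $\mathcal S\subset\R^N$ and every $r>0$ one has \citep{Mau}
\[
\P(W\in\mathcal S)\,\P(\dist(W,\mathcal S)>r)\le\rme^{-r^2/4}.
\]
Take for $\mathcal S$ the set on which $\mathcal Z\ge N^{\phi-\eta}$, and
$r^2=20\eta\log N$. By \eqref{eq:pz}, with probability at least $1-N^{-\eta}$ there
is $w\in\mathcal S$ with $|w-W|\le r$. When both events occur, for all
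$\lambda\in J_N$,
\[
|w^TB_\lambda w-W^TB_\lambda W|\le2r|B_\lambda W|+Kr^2\le K\sqrt\eta\log N .
\]
Hence $\P(\mathcal Z\ge N^{\phi-K\sqrt\eta})\to1$. Letting $\eta\to0$ ends the
proof.\qed

\subsection{A moment inequality}

Let $T(x)=\max(-1,\min(x,1))$. Given a finite list of integers, order it and cut it
at each gap larger than $r$. We call the pieces its \emph{$r$-clusters}. If $Z$
satisfies \eqref{eq:wd} and $z_i=T(u_iZ_i)$ with $0<u_i\le1$, repeated use of
\eqref{eq:wd} gives
\begin{equation}\label{eq:fact}
\Big|\E z_{i_1}\cdots z_{i_p}-\prod_{\text{clusters }\mathcal C}
\E\prod_{i\in\mathcal C}z_i\Big|\le K_p\,\epsilon(r).
\end{equation}
The next lemma is a variant of the moment method of \citet{DL}.

\begin{lem}\label{le:mom}
Let $(Z_i)$ be centered and rapidly weakly dependent, with bounded variances. Let
$n\ge2$ and $S\subset\Z$, and suppose that $\#S\le n^R$ and
$\sum_{i\in S}u_i^2\le R\log n$. Let $P$ be a linear or quadratic form in
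$(z_i)_{i\in S}$ with coefficients bounded by $1$. Then, for all $\delta,a>0$,
\[
\P(|P|>n^\delta)\le Kn^{-a},
\]
where $K$ depends only on $\delta$, $a$, $R$, $\epsilon$ and the bound on the
variances.
\end{lem}

\begin{proof}
By Markov's inequality for a high even power of $P$, it suffices to prove that
$\sum_{i_1,\dots,i_p\in S}|\E z_{i_1}\cdots z_{i_p}|\le K_pn$ for every $p$. Apply
\eqref{eq:fact} with $r=n^{1/(2p)}$. The errors add up to at most
$Kn^{Rp}\epsilon(r)\le K$. Since $|T(x)-x|\le x^2$, we have $|\E z_i|\le Ku_i^2$.
Also $\E|z_iz_j|\le K\max(u_i^2,u_j^2)$ and $|z_i|\le1$. So the factor of any
cluster $\mathcal C$ is at most $K\max_{i\in\mathcal C}u_i^2$ in absolute value. Its
sum over all positions of a cluster of $b$ indices is at most $Kr^{b-1}\log n$.
Summing over the partitions of $\{1,\dots,p\}$ gives the bound
$K(r\log n)^p\le Kn$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:div}}

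For $1\le k\le N$ put $\ell=N-k$, $D_k=\sum_{i\le k}C_iC_{i+\ell}$ and
$S_k=\sum_{i\le k}Y_iY_{i+\ell}$. We must replace $\tilde\gamma_{X,N}(\ell)$ by
$S_k/(k\mu^2)$.

We first show that, uniformly in $\ell$,
\begin{equation}\label{eq:den}
\P\big(|D_k-k\nu(\ell)|>k^{2/3}\big)\le Kk^{-2}.
\end{equation}
Let $\zeta_i=C_iC_{i+\ell}-\nu(\ell)$ and $r=k^{1/6}$, and expand
$\E(\sum_{i\le k}\zeta_i)^{24}$. Call $i$ and $j$ linked if $\{i,i+\ell\}$ and
$\{j,j+\ell\}$ are at distance at most $r$. There are at most $K(kr)^{12}$ terms in
which each of the $24$ indices is linked to another one. In any other term some
index $i$ is isolated. Expand the other $23$ factors into monomials $\Pi$ in the
variables $C_j$. The clusters of $C_iC_{i+\ell}\Pi$ are those of $C_iC_{i+\ell}$
together with those of $\Pi$. Three uses of \eqref{eq:fact} then give
$\E\zeta_i\Pi=O(\epsilon(r))$. So the moment is $O(k^{14})$, which proves
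\eqref{eq:den}.

Fix a large $k_0$. The terms with $k\le k_0$ are $O_\P(1)$ in both sums. Indeed, a
nonzero $D_k$ is at least the square of the smallest positive value among $2k$ of
the $C_i$, and $\P(0<C_0<\delta)\to0$ as $\delta\to0$.

Since $\nu(\ell)\to\mu^2$, the positive values of $\nu$ are bounded away from zero.
If $\nu(\ell)=0$, then $D_k=0$ almost surely. By \eqref{eq:den}, there is an event
depending only on $C$, of probability at least $1-K/k_0$, on which
\[
v_k:=\frac1{D_k}-\frac1{k\nu(\ell)}\quad\text{satisfies}\quad|v_k|\le Kk^{-4/3}
\qquad(k_0<k\le N).
\]
We work on this event, where also $1/D_k\le K/k$. Three errors remain.

Removing the centering costs at most
\[
K|\bar Y_N|\sum_{k\le N}\frac1k\Big(\Big|\sum_{i\le k}Y_i\Big|
+\Big|\sum_{i\le k}Y_{i+\ell}\Big|\Big)+KN\bar Y_N^2=O_\P(1),
\]
because a sum of $k$ consecutive $Y_i$ has variance $O(k)$. Replacing
$1/\nu(\ell)$ by $1/\mu^2$ costs $O_\P(1)$, because $\E|S_k|\le Kk$ and
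$\sum_\ell|1/\nu(\ell)-1/\mu^2|<\infty$.

The last error is at most $2\sup_\lambda|\sum_kv_kS_k\rme^{\rmi k\lambda}|+O_\P(1)$,
where the sum runs over $\max(k_0,N^\alpha)<k\le N$. Split it into dyadic ranges
$n<k\le2n$. The supremum of one piece is at most twice its maximum over $16n$
frequencies. Given $C$, its real and imaginary parts are quadratic forms in the
$X_i$ with $d_i\le2n$, and their coefficients are $O(n^{-4/3})$. Take
$u_i=n^{-1/2}$. Outside an event of probability $Kn^{1-m/2}$ we have
$T(u_iX_i)=u_iX_i$ for all these $i$. Lemma \ref{le:mom} with $\delta=1/12$ then
bounds the piece by $Kn^{-1/4}$, outside an event of probability $Kn^{-c}$. Summing
over dyadic $n\ge k_0/2$, we find that the supremum is at most $K$ with probability
at least $1-Kk_0^{-c}$. As $k_0$ is arbitrary, the proof is complete.\qed

\subsection{Proof of Proposition \ref{pr:lind}}

We use Lindeberg's method on blocks. See \citet{BDLR} for this method under weak
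dependence, and \citet{Cha} and \citet{CCK} for its use with smooth maxima.

We may assume that $n$ is large. Let $Z$ be $V$ or $G$. Put $S=\{i:d_i\le n'\}$,
$u_i=\rho_i^{-1/2}$, $\kappa=(m-2)/22$ and $r=\lceil n^\kappa\rceil$. Then
\[
\sum_{i\in S}u_i^2\le K\log n,\qquad\sum_{i\in S}u_i^m\le Kn^{1-m/2}=Kn^{-11\kappa}.
\]
By \eqref{eq:entries}, $Z^TA_lZ=P_l((u_iZ_i)_{i\in S})$, where $P_l$ is a quadratic
form whose matrix has entries bounded by $1$. Let $\Psi=g(P_1,\dots,P_L)$. Cut $\Z$
periodically into blocks of length $r^2$ separated by gaps of length $r$, and
intersect them with $S$.

\medskip\noindent\emph{Removing the gaps.}
The weights $u_i$ are monotone on each half of $S$, so the sum of $u_i^2$ over the
gaps is at most $Kr^{-1}\log n$. Put $u_i'=\sqrt r\,u_i$ on the gaps and $u_i'=u_i$
on the blocks. Then $u_i'\le1$ and $\sum u_i'^2\le K\log n$. Moreover
$|u_i'Z_i|\le1$ for all $i\in S$, outside an event of probability
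$Kr^{3/2}n^{-11\kappa}$. The terms of $Z^TA_lZ$ which involve a gap make up a
quadratic form in the $u_i'Z_i$ with coefficients $O(r^{-1/2})$. By Lemma
\ref{le:mom}, all these $L$ forms are $O(n^{-\kappa/4})$, outside an event of
probability $Kn^{-\kappa}$. Now $g$ is bounded and $R$-Lipschitz for the supremum
norm. Hence
\[
\big|\E g\big((Z^TA_lZ)_l\big)-\E\Psi(z)\big|\le Kn^{-\kappa/4},
\]
where $z_i=T(u_iZ_i)$ on the blocks and $z_i=0$ on the gaps.

\medskip\noindent\emph{Replacing the blocks.}
Let $G'$ be a Gaussian vector independent of $Z$, whose blocks are independent and
distributed as those of $G$. Define $y$ from $G'$ as $z$ was defined from $Z$. The
law of $y$ is the same for $Z=V$ and for $Z=G$, so it suffices to bound
$\E\Psi(z)-\E\Psi(y)$. For $i,j$ in the same block,
\begin{equation}\label{eq:match}
|\E z_i|+|\E y_i|+\E|z_i|^3+\E|y_i|^3\le Ku_i^m,\qquad
|\E z_iz_j-\E y_iy_j|\le K(u_i^m+u_j^m).
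\end{equation}
The second bound uses $|T(x)T(x')-xx'|\le\max(|x|,|x'|)^m$.

Fix a block $\mathcal B$. Let $w$ be equal to $z$ before $\mathcal B$, to $0$ on
$\mathcal B$, and to $y$ after $\mathcal B$. Let $z^{\mathcal B}$ and
$y^{\mathcal B}$ be the restrictions to $\mathcal B$. We expand
$\Psi(w+z^{\mathcal B})$ and $\Psi(w+y^{\mathcal B})$ to second order around $w$.

On $[-1,1]^S$ the derivatives of $\Psi$ of order at most three are bounded by a
fixed power of $n$. Apply \eqref{eq:wd} conditionally on $y$. For
$i,j\in\mathcal B$, it shows that $\Cov(\partial_i\Psi(w),z_i)$ and
$\Cov(\partial_i\partial_j\Psi(w),z_iz_j)$ are $O(n^{-a})$ for every $a$. The
corresponding covariances for $y^{\mathcal B}$ vanish.

Next apply Lemma \ref{le:mom} to linear forms in $z$ and in $y$. Outside an event of
probability $O(n^{-a})$, we have $|\partial_iP_l(w)|\le r^2$ for all $i$ and $l$. In
that case $|\partial_iP_l|\le3r^2$ on the segments from $w$ to $w+z^{\mathcal B}$
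and to $w+y^{\mathcal B}$. The derivatives of $\Psi$ of order at most three are then
$O(r^6)$ on these segments. By \eqref{eq:match} and the inequality
$(\sum_{\mathcal B}|x_i|)^3\le r^4\sum_{\mathcal B}|x_i|^3$, we obtain for every $a$
\[
\big|\E\Psi(w+z^{\mathcal B})-\E\Psi(w+y^{\mathcal B})\big|
\le Kr^{10}\sum_{i\in\mathcal B}u_i^m+O(n^{-a}).
\]
Summing over the blocks gives $|\E\Psi(z)-\E\Psi(y)|\le Kn^{-\kappa}$.\qed

\subsection{Proof of Proposition \ref{pr:low}}

Put $\tau_j=\tau2^{-j}$ and $n_j=N^{\tau_j}$. Fix $n_*\ge2$ and let $j_*$ be the last
index with $n_{j_*}\ge n_*$. Then
\[
Q^{0,\tau}_\lambda=Q_\lambda^{0,\tau_{j_*}}+\sum_{j<j_*}Q_\lambda^{\tau_{j+1},\tau_j},
\qquad\sum_{j<j_*}n_j^{-c}\le Kn_*^{-c}.
\]
The first term contains at most $2n_*^2$ lags, so its supremum is $O_\P(1)$. Since
$n_j=n_{j+1}^2$, inequality \eqref{eq:comp} applies to each of the other terms, with
constants independent of $j$ and $\tau$.

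By \eqref{eq:sup} and \eqref{eq:comp},
$\sup_\lambda|Q_\lambda^{\tau_{j+1},\tau_j}(V)|\le K\log n_j$ outside an event of
probability $Kn_j^{-c}$. As $\sum_j\log n_j\le2\tau\log N$, we get \eqref{eq:low1} by
letting $N\to\infty$ and then $n_*\to\infty$.

Now put $y_j=\frac1{10}2^{-j/4}x\sqrt{\log N}$. These numbers tend to infinity
uniformly in $j<j_*$, because $2^{j_*}\le K\log N$. Their sum is less than
$\frac23x\sqrt{\log N}$. By \eqref{eq:comp} with $L=1$, and by the second moment
bound in \eqref{eq:crude},
\[
\P\big(|Q_\lambda^{\tau_{j+1},\tau_j}(V)|>y_j\big)\le K\tau2^{-j/2}x^{-2}+Kn_j^{-c}.
\]
Summing over $j$ and taking the same limits gives \eqref{eq:low2}.\qed

\subsection{Proof of Theorem \ref{th:clt}}

By passing to subsequences, we may assume that $\cos(N\Delta_{ab})\to\omega_{ab}$
and $-\log\max(\Delta_{ab},1/N)/\log N\to\sigma_{ab}$. Then
$r_{ab}=\omega_{ab}\sigma_{ab}$. Fix $\tau\in(0,1)$ and put
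$A_a=\re M^{\tau,1}_{\lambda_{N,a}}$. The forms $G^TA_aG$ have bounded means. By
Lemma \ref{le:mat}(iii), their covariances are
\[
2\tr(\Sigma A_a\Sigma A_b)=2h(\lambda_{N,a})h(\lambda_{N,b})\tr(A_aA_b)+o(1).
\]
The sum $\lambda_{N,a}+\lambda_{N,b}$ stays away from $2\pi\Z$, so
\begin{align*}
\tr(A_aA_b)&=\sum_{|\ell|<N-N^\tau}
\frac{\cos(\ell\lambda_{N,a})\cos(\ell\lambda_{N,b})}{N-|\ell|}
=\sum_{N^\tau<k\le N}\frac{\cos((N-k)\Delta_{ab})}k+O(1)\\
&=\big[\omega_{ab}(\sigma_{ab}-\tau)_++o(1)\big]\log N .
\end{align*}
In the last step we replace the cosine by $\cos(N\Delta_{ab})$ when
$k\Delta_{ab}\le1$, and we use Abel summation for the other $k$. Both errors are
$O(1)$.

Consider a fixed linear combination of these forms. By \eqref{eq:det},
\eqref{eq:entries} and Lemma \ref{le:mat}(i), each of its cumulants is $O(\log N)$.
Hence $(G^TA_aG/\sqrt{2\log N})_a$ converges to the centered Gaussian law with
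covariances $h(\lambda_a)h(\lambda_b)\omega_{ab}(\sigma_{ab}-\tau)_+$. Proposition
\ref{pr:lind}, applied to characteristic functions, gives the same limit for $V$. We
conclude by letting $\tau\to0$, using \eqref{eq:low2} and Proposition
\ref{pr:div}.\qed

\subsection{Proof of Theorems \ref{th:max} and \ref{th:free}}

The case $\beta=0$ is trivial. We treat $\beta>0$ and the maximum; the same argument
applies to $-\tilde I_N^\alpha$. Let $f_N(\beta)$ be the left side in Theorem
\ref{th:free}.

Suppose first that $t=\beta h_J<t_\alpha$. For $\alpha>0$ the limit of $f_N(\beta)$
follows from Proposition \ref{pr:gauss}, inequality \eqref{eq:comp} and Proposition
\ref{pr:div}. For $\alpha=0$, note that $t<t_0<t_\tau$ for all $\tau\in(0,1)$. By
\eqref{eq:low1} and the case $\alpha=\tau$, with probability tending to one
$f_N(\beta)$ lies within $K\tau$ of $1+(1-\tau)\psi(t)$. Now let $\tau\to0$.

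Put $m_N=\max_{J_N}\tilde I_N^\alpha/\log N$. The function $f_N$ is convex, and
\[
f_N'(\beta)\le m_N\le f_N(\beta)/\beta .
\]
For $t<t_\alpha$, convexity implies that $f_N'(\beta)\toP(1-\alpha)\psi'(t)h_J$. The
upper bound converges to $h_J(1+(1-\alpha)\psi(t))/t$. Both limits tend to
$x_\alpha h_J$ as $t\uparrow t_\alpha$, and hence $m_N\toP x_\alpha h_J$. For
$\beta'>\beta$ we have
\[
(\beta'-\beta)f_N'(\beta)\le f_N(\beta')-f_N(\beta)\le(\beta'-\beta)m_N .
\]
Letting $\beta h_J\uparrow t_\alpha$ gives $f_N(\beta')\toP x_\alpha\beta'h_J$ whenever
$\beta'h_J\ge t_\alpha$. This proves Theorem \ref{th:free}, and Theorem \ref{th:max}
for $J_N$.

Finally, $Q^{\alpha,1}=Q^{0,1}-Q^{0,\alpha}$. So \eqref{eq:low1} and Proposition
\ref{pr:div} give $\|\tilde I_N^\alpha\|_\infty\le K\log N$ with probability tending
to one. By Bernstein's inequality, the maxima over $J$ and over $J_N$ then differ by
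at most $2\pi Kq^{-1}\log N$. Since $q$ is arbitrary, Theorem \ref{th:max}
follows.\qed

\subsection{Proof of Corollary \ref{cor:high}}

Put $U(\lambda)=\pm\tilde I_N(\lambda)/(h_J\log N)$. By Theorem \ref{th:free},
$\sum_{J_N}N^{tU}=N^{1+\psi(t)+o_\P(1)}$ for $0<t<t_0$. Choosing $t$ with
$\psi'(t)=x$ gives the upper bound. For the lower bound, choose $t<t_0$ with
$\psi'(t)=x+\delta$, where $\delta>0$ is small. The same estimate at $t\pm s$, for
small $s$, shows that the frequencies with $|U-x-\delta|\ge\delta$ carry a fraction
$o_\P(1)$ of the sum. Hence there are at least
$N^{1+\psi(t)-t(x+2\delta)+o_\P(1)}$ frequencies with $U>x$. Let $\delta\to0$.\qed

\section{Examples}

To apply the theorems it remains to check (A) and to compute $h$.

\subsection{Markov censoring}

Let $C$ be a stationary Markov chain on $\{0,1\}$ with $\P(C_0=1)=\mu\in(0,1)$ and
second eigenvalue $\varrho\in(-1,1)$. Independent censoring corresponds to
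$\varrho=0$. The chain is geometrically mixing, and
\[
h(\lambda)=\sum_{\ell\in\Z}\Big(1+\frac{1-\mu}\mu\,\varrho^{|\ell|}\Big)
\gamma_X(\ell)\rme^{-\rmi\ell\lambda}.
\]

\subsection{Markov processes}

Let $X_i=a(X_{i-1})+s(X_{i-1})\xi_i$, where the $\xi_i$ are centered, independent
and identically distributed. Suppose that $\xi_0\in L^m$ and
$\Lip a+\|\xi_0\|_m\Lip s<1$ for some $m>2$. The recursion is then a contraction in
$L^m$. Its stationary solution belongs to $L^m$ and is $\theta$-dependent with a
geometric rate \citep{book}. If it is centered, it satisfies the conditions on $X$
in (A).

\subsubsection{ARCH model}

If $a=0$ and $\gamma_X(0)>0$, the series is a nondegenerate uncorrelated sequence.
For every censoring process with values in $\{0,1\}$ which satisfies (A), we get
$h\equiv\gamma_X(0)/\mu$. The extremes of $\tilde I_N/\log N$ therefore converge to
$\pm x_0\gamma_X(0)/\mu$. They depend on the missing values only through their
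proportion, and the fourth moment of $X$ may be infinite.

\subsubsection{AR(1) model}

Let $X_i=\varphi X_{i-1}+\xi_i$ with $0<\varphi<1$. The innovations may be discrete,
in which case $X$ need not be mixing. Under Markov censoring with $\varrho\ge0$ the
function $h$ is largest at $0$, and
\[
\frac{\max_\lambda\tilde I_N(\lambda)}{\log N}\toP x_0\,\gamma_X(0)
\Big(\frac{1+\varphi}{1-\varphi}+\frac{1-\mu}\mu\cdot
\frac{1+\varrho\varphi}{1-\varrho\varphi}\Big).
\]
For a given proportion of missing values, longer gaps thus produce higher spurious
peaks.

\begin{thebibliography}{99}

\bibitem[An et al.(1983)]{ACH}
An, H.-Z., Chen, Z.-G. and Hannan, E. J. (1983). The maximum of the periodogram.
\emph{J. Multivariate Anal.}, 13:383--400.

\bibitem[Arguin et al.(2017)]{ABB}
Arguin, L.-P., Belius, D. and Bourgade, P. (2017). Maximum of the characteristic
polynomial of random unitary matrices. \emph{Comm. Math. Phys.}, 349:703--751.

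\bibitem[Bahamonde et al.(2010)]{BDM}
Bahamonde, N., Doukhan, P. and Moulines, E. (2010). Estimation of the
autocovariance function with missing observations. arXiv:1004.3717.

\bibitem[Bardet et al.(2008)]{BDLR}
Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg
central limit theorem and some applications. \emph{ESAIM Probab. Stat.},
12:154--172.

\bibitem[Bramson(1978)]{Bra}
Bramson, M. (1978). Maximal displacement of branching Brownian motion.
\emph{Comm. Pure Appl. Math.}, 31:531--581.

\bibitem[Chatterjee(2005)]{Cha}
Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

\bibitem[Chernozhukov et al.(2013)]{CCK}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and
multiplier bootstrap for maxima of sums of high-dimensional random vectors.
\emph{Ann. Statist.}, 41:2786--2819.

\bibitem[Cook and Zeitouni(2020)]{CZ}
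Cook, N. and Zeitouni, O. (2020). Maximum of the characteristic polynomial for a
random permutation matrix. \emph{Comm. Pure Appl. Math.}, 73. arXiv:1806.07549.

\bibitem[Davis and Mikosch(1999)]{DM}
Davis, R. A. and Mikosch, T. (1999). The maximum of the periodogram of a
non-Gaussian sequence. \emph{Ann. Probab.}, 27:522--536.

\bibitem[Dedecker et al.(2007)]{book}
Dedecker, J., Doukhan, P., Lang, G., Le\'on, J. R., Louhichi, S. and Prieur, C.
(2007). \emph{Weak Dependence: With Examples and Applications}. Lecture Notes in
Statistics 190. Springer.

\bibitem[Ding et al.(2017)]{DRZ}
Ding, J., Roy, R. and Zeitouni, O. (2017). Convergence of the centered maximum of
log-correlated Gaussian fields. \emph{Ann. Probab.}, 45. arXiv:1503.04588.

\bibitem[Doukhan and Louhichi(1999)]{DL}
Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and
applications to moment inequalities. \emph{Stochastic Process. Appl.}, 84:313--342.

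\bibitem[Dunsmuir and Robinson(1981)]{DR}
Dunsmuir, W. and Robinson, P. M. (1981). Asymptotic theory for time series
containing missing and amplitude modulated observations. \emph{Sankhy\=a A},
43:260--281.

\bibitem[Fedele and Gebert(2018)]{FG}
Fedele, E. and Gebert, M. (2018). On determinants identity minus Hankel matrix.
arXiv:1808.08009.

\bibitem[Frieze(1990)]{Fri}
Frieze, A. M. (1990). On the independence number of random graphs.
\emph{Discrete Math.}, 81:171--175.

\bibitem[Fyodorov and Bouchaud(2008)]{FB}
Fyodorov, Y. V. and Bouchaud, J.-P. (2008). Freezing and extreme value statistics
in a random energy model with logarithmically correlated potential.
\emph{J. Phys. A}, 41:372001.

\bibitem[Kistler(2015)]{Kis}
Kistler, N. (2015). Derrida's random energy models. In \emph{Correlated Random
Systems: Five Different Methods}, Lecture Notes in Mathematics 2143. Springer.

\bibitem[Lin and Liu(2009)]{LL}
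Lin, Z. and Liu, W. (2009). On maxima of periodograms of stationary processes.
\emph{Ann. Statist.}, 37:2676--2695.

\bibitem[Maurey(1991)]{Mau}
Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.},
1:188--197.

\bibitem[Parzen(1963)]{Par}
Parzen, E. (1963). On spectral analysis with missing observations and amplitude
modulation. \emph{Sankhy\=a A}, 25:383--392.

\bibitem[Stoica and Moses(2005)]{SM}
Stoica, P. and Moses, R. (2005). \emph{Spectral Analysis of Signals}.
Prentice Hall.

\bibitem[Widom(1966)]{Wid}
Widom, H. (1966). Hankel matrices. \emph{Trans. Amer. Math. Soc.}, 121:1--35.

\end{thebibliography}
\end{document}
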